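# Exact Algorithms and Conditional Lower Bounds for Two Sequence Clustering Problems in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two problems in which $M$ terms are selected from a sequence of $N$ points in $\mathbb R^d$, with all gaps between consecutive selected indices lying in $[T_{\min},T]$. The first minimizes the sum of squared distances to the centroid. The second is cardinality-weighted 2-clustering with one center at the origin. We give an exact algorithm for both. Up to a polynomial in the input length, its running time is at most $N^{O(d\log 2T)}$ and at most $(2^{T^7}N)^{O(d)}$. In fixed dimension it is therefore always quasi-polynomial, and it is polynomial if $T\le(\log N)^{1/7}$. On the other hand, neither problem is polynomially solvable even on the line, unless FPT = W[2]. If CNF satisfiability with polynomially many clauses needs exponential time, then for every fixed $d$ and every regularly growing gap bound $T=\omega(\log N)$, both problems need time $N^{\Omega(d\log(T/\log N))}$. Under this hypothesis our exponent is optimal up to a constant factor once $T\ge(\log N)^{1+\delta}$ for a fixed $\delta>0$.

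**Keywords:** Sequence clustering · Minimum sum-of-squares · Fixed dimension · Exact algorithm · Quasi-polynomial time · Parametric shortest path

## 1 Introduction

This paper concerns the two sequence clustering problems for which Khamidullin, Khandeev and Panasenko [1] constructed asymptotically exact randomized algorithms. Both model the detection of a recurring state in a time series. Our aim is to determine the cost of solving them exactly when the number of measured characteristics is fixed. Without the constraints on the time between recurrences, this can be done in polynomial time. We show that the constraints change the answer, already for scalar measurements, and that the answer is governed by the longest permitted gap.

Section 2 states the problems, the earlier results and our results. Section 3 counts the solutions of an auxiliary parametric problem. The exact algorithm is given in Sect. 4 and the lower bounds in Sect. 5.

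## 2 Problem Formulations, Related Problems, and Known Results

The input of each problem is a sequence $y_1,\dots,y_N$ of rational points in $\mathbb R^d$ and positive integers $M>1$ and $T_{\min}\le T_{\max}\le N$. We write $T=T_{\max}$ and $\mathcal N=\{1,\dots,N\}$. Logarithms are binary. A set $\mathcal M=\{n_1<\dots<n_M\}\subseteq\mathcal N$ is *feasible* if

$$T_{\min}\le n_m-n_{m-1}\le T,\qquad m=2,\dots,M. \tag{1}$$

Let $\bar y(\mathcal M)$ be the centroid of the points $y_j$, $j\in\mathcal M$.

**Problem 1.** Find a feasible set minimizing $F_1(\mathcal M)=\sum_{j\in\mathcal M}\|y_j-\bar y(\mathcal M)\|^2$.

**Problem 2.** Find a feasible set minimizing $F_2(\mathcal M)=MF_1(\mathcal M)+(N-M)\sum_{j\notin\mathcal M}\|y_j\|^2$.

Both problems amount to minimizing

$$\Psi(\mathcal M)=\alpha\sum_{j\in\mathcal M}\|y_j\|^2-\Big\|\sum_{j\in\mathcal M}y_j\Big\|^2. \tag{2}$$

Indeed, $MF_1=\Psi$ for $\alpha=M$, and $F_2=\Psi+(N-M)\sum_{j\in\mathcal N}\|y_j\|^2$ for $\alpha=2M-N$.

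If (1) is dropped, Problem 1 becomes the $M$-variance problem [2]. The unconstrained versions of both problems are polynomial in every fixed dimension, by the method of higher-order Voronoi diagrams (see [2, 3]).

With $d$ in the input, Problems 1 and 2 are strongly NP-hard [4, 5]. For integer coordinates of absolute value at most $\Delta$, they can be solved in time $N^{O(d)}\Delta^d$ [5, 6]. In fixed dimension, Problem 1 has an FPTAS with running time $O(MN^3\varepsilon^{-d/2})$ [7]. The algorithms of [1] are polynomial and asymptotically exact when $M\ge\beta N$ for a constant $\beta>0$. To our knowledge, neither polynomial solvability nor hardness was known for any fixed $d$, including $d=1$.

The closest related problem is the parametric shortest path problem. With one parameter, an $n$-vertex graph has $n^{O(\log n)}$ different shortest paths [8]. This is tight [9, 10], even for planar graphs [11]. Several parameters are treated in [11, 12]. Gajjar and Radhakrishnan [11] also observe that the number can be superpolynomial for treewidth $\omega(\log n)$, and they report the bound $n^{O(w)}$ for treewidth $w$. Nikolova et al. [13] optimize a nonlinear objective by enumerating parametric shortest paths. A large number of such paths obstructs enumeration, but it does not by itself exclude other algorithms.

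Our lower bounds use three hypotheses.

- FPT $\ne$ W[2], which follows from FPT $\ne$ W[1] (see [14]).
- *Almost-ETH* (see, e.g., [15]): for no $\delta>0$ can 3-SAT with $n$ variables be solved in time $2^{O(n^{1-\delta})}$.
- *CNF-ETH*, by which we mean the following: for some constants $c_0,e_0>0$, satisfiability of CNF formulas with $n$ variables and at most $n^{e_0}$ clauses, of any width, cannot be decided in time $O(2^{c_0n})$.

We do not use the original ETH for 3-SAT, on which see [16].

The main results are as follows. Theorem 1 solves both problems exactly in time

$$\min\{N^{O(d\log 2T)},\ (2^{T^7}N)^{O(d)}\}$$

times a polynomial in the input length. Hence they are not NP-hard in any fixed dimension, unless all of NP has quasi-polynomial algorithms. Theorem 3 shows that, under any of the three hypotheses, they are not polynomial even for $d=1$. Under CNF-ETH it gives the lower bound $N^{\Omega(d\log(T/\log N))}$ for fixed $d$ and regularly growing $T=\omega(\log N)$. Under the same hypothesis, the exponents of $\Delta$ and $1/\varepsilon$ in [5–7] are optimal up to constant factors. All hard instances have $M\ge N-\sqrt N$, so they lie in the regime where the algorithms of [1] are asymptotically exact.

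## 3 Auxiliary Problem

An *arc* is a pair of indices $(a,b)$ with $T_{\min}\le b-a\le T$. A *path* is a nonempty set of indices, of any cardinality, whose consecutive elements form arcs. Put

$$D=d+3,\qquad q_n=(y_n,\|y_n\|^2,1,2^n)\in\mathbb R^D,\qquad q(A)=\sum_{n\in A}q_n .$$

The last coordinate serves only to break ties. For $z\in\mathbb R^D$, the *cost* of $A\subseteq\mathcal N$ is $\langle z,q(A)\rangle$.

**Problem 3.** Given $z$ and indices $a\le b$ joined by a path, find a path from $a$ to $b$ of minimum cost.

Let $Z$ be the open dense set of those $z$ for which all subsets of $\mathcal N$ have different costs. For $z\in Z$, Problem 3 has a unique solution $P_{ab}(z)$, which we call *shortest*. Subpaths of shortest paths are shortest. We bound the number of values of the function $P_{ab}$.

A *comparison* is a statement of the form "$A$ costs less than $B$". A partial function $f$ on $Z$ is *conjunctive* if each value $v$ has a fixed list of comparisons that all hold exactly when $f(z)=v$. For example, $P_{ab}$ is conjunctive. Put $b_D(s)=\sum_{i\le D}\binom si$. Then $b_D(2D)\le4^D$, and $b_D(\kappa D)\le(e\kappa)^D$ for $\kappa\ge1$.

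**Lemma 1.** *(a) Let $f_1,\dots,f_s$ be conjunctive. Every tuple $(f_1(z),\dots,f_s(z))$ can be recovered from at most $D$ of its entries and their positions. Hence, on any subset of $Z$, the number of such tuples is at most $b_D(s)$ times the largest number of joint values of at most $D$ of the functions.*

*(b) Any $s$ comparisons have at most $b_D(s)$ joint outcomes on $Z$.*

*Proof.* (a) Write each comparison belonging to an entry of the tuple as $\langle x,q(B)-q(A)\rangle\ge1$. A multiple of $z$ satisfies all these inequalities. Let $x^*$ be their solution of minimum norm.

By the optimality conditions and Carathéodory's theorem, $x^*$ is a nonnegative combination of the normals of at most $D$ tight inequalities. So $x^*$ is also the minimum-norm solution of the inequalities of at most $D$ entries, and these entries determine it. Every point of $Z$ sufficiently near $x^*$ gives the original tuple.

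(b) This is the standard bound on the number of cells of a hyperplane arrangement. ∎

The next lemma is a multi-parameter form of Gusfield's halving argument [8]. We claim no novelty for it.

**Lemma 2.** *Any $D$ or fewer functions $P_{ab}$ with $b-a<2^j$ take at most $(4T^2)^{Dj}$ joint values.*

*Proof.* The case $j=0$ is trivial. If $a<b$, a path from $a$ to $b$ has exactly one arc $(u,v)$ with $u\le\lfloor(a+b)/2\rfloor<v$. There are at most $T^{2D}$ choices of these arcs for all the paths. Once they are fixed, the paths are determined by at most $2D$ functions $P_{au},P_{vb}$, whose spans are less than $2^{j-1}$. Apply Lemma 1(a) and induction. ∎

For small $T$ the factor $\log T$ in the exponent can be removed. The idea is that a long path can change in many ways only if shorter intervals carry more independent shortest paths than long ones do, and this number can increase at most $T$ times. The decomposition in Step 1 below follows the pattern of Simon's factorization forests [17].

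**Lemma 3.** *Each function $P_{ab}$ takes at most $(2^{T^7}N)^{O(D)}$ values.*

*Proof.* We may assume $T\ge2$ and, by Lemma 2, $b-a\ge T$.

For an interval $I$ of at least $T$ indices, the *system* $S(I)$ at $z$ consists of the paths $P_{uv}(z)$, where $u$ is among the first $T$ and $v$ among the last $T$ indices of $I$. Its *rank* is the least size of a set meeting all these paths. The rank lies between $1$ and $T$.

Put $K=2^{T^6}$. An interval $J$ with $|J|\ge KT$ is divided into $K$ *blocks* of nearly equal length. If $I'\subseteq I$ are unions of consecutive blocks, every path of $S(I)$ restricts to a path of $S(I')$. Thus the rank of $I'$ is at least the rank of $I$.

Let $S_{I,r}$ be the partial function that equals $S(I)$ when its rank is at least $r$. It is conjunctive. Define its *height* as $0$ if $|I|<KT$, and as $T-r+\lceil\log_K|I|\rceil$ otherwise. Let $\nu(h)$ be the largest number of joint values of at most $D$ such functions of height at most $h$. Lemmas 1 and 2 give $\nu(0)\le K^{O(D\log T)}$. We prove that

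$$\nu(h)\le K^{O(D)}\nu(h-1). \tag{3}$$

Since $S_{[a,b],1}$ determines $P_{ab}$ and has height at most $T+\log_KN$, this proves the lemma.

Take at most $D$ functions of height at most $h$. Those of smaller height are carried along unchanged in Step 1. For each of the others, with interval $J$, fix the exact rank $w$ of $S(J)$. There are at most $T^D$ choices.

*Step 1: cutting $J$ into pieces of rank $w$.* For each block of $J$, let $I$ be the longest union of consecutive blocks that starts with it and has rank greater than $w$. The interval $I$ may be empty. Let $I^+$ be $I$ extended by one block, or $I$ itself if $I$ reaches the end of $J$. Consider the function

$$z\mapsto(I,S(I),S(I^+)),$$

defined when $I^+$ has rank at least $w$. It is conjunctive, because the two systems certify the maximality of $I$.

Take at most $D$ functions, each of this kind or carried along. Choosing their intervals $I$ costs a factor $(K+1)^D$. The function $S_{I,w+1}$ has height at most $h-1$, and so does the function $S_{B,w}$ of the added block $B$. Given these two systems, $S(I^+)$ is found by comparing at most $T^4$ concatenations of their paths. By Lemma 1, the chosen functions have at most $K^{O(D)}\nu(h-1)$ joint values. By Lemma 1(a) again, a bound of the same form holds for all the functions together, as there are at most $DK$ of them.

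Fix their values. Cutting off the intervals $I^+$ from left to right divides $J$ into *pieces* $J_1,\dots,J_m$, where $m\le K$. Their systems are known, and all but possibly the last have rank $w$. For $i<m$, fix a $w$-element set $C_i\subseteq J_i$ meeting all paths of $S(J_i)$.

For $i<m-1$, a *link* at $i$ is the union of $w$ disjoint paths from $C_i$ to $C_{i+1}$, each a subpath of a concatenation of members of $S(J_i)$ and $S(J_{i+1})$. There are at most $T^{6T}$ links at $i$. By Lemma 1(b), at the cost of another factor $K^{O(D)}$, we may fix the cheapest link $W_i$ for every $i$ and every $J$. We put $W_i=\emptyset$ if there is no link. Let $U^*=\bigcup_iW_i$.

From now on, $z$ ranges over the points consistent with everything fixed so far. Call a piece *good* at $z$ if every arc of a path of $S(J)$ with an end in this piece joins an element of $U^*$ to the $w$th next element of $U^*$.

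*Step 2: all but $O(T^5)$ pieces are good.* A *contact* of paths $P,Q\in S(J)$ is a pair of arcs, $(u,v)$ in $P$ and $(u',v')$ in $Q$, such that $(u,v')$ and $(u',v)$ are also arcs. A contact lies within two consecutive pieces. A common inner vertex gives a contact, and so do nested arcs $u<u'<v'<v$.

If one contact lies entirely before another, we can exchange the parts of $P$ and $Q$ between them. This preserves the ends and the total cost. By uniqueness of shortest paths, these parts coincide.

For each pair $P,Q$ that has contacts, discard two consecutive pieces containing its first contact and two containing its last. Also discard $J_1$ and $J_m$. This removes $O(T^4)$ pieces. In each maximal run $X$ of remaining pieces, any two paths of $S(J)$ either coincide or have no contact that meets $X$.

Call the distinct restrictions of these paths to $X$ *lanes*. They are disjoint shortest paths. One vertex from each lane meets all of $S(J)$, so there are at least $w$ lanes. Each set $C_i\subseteq X$ meets every lane. Hence there are exactly $w$ lanes, each containing exactly one element of $C_i$.

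Since no arcs are nested, between two consecutive vertices of a lane there is exactly one vertex of each other lane. So if $U=\{u_1<u_2<\cdots\}$ is the union of the lanes, the $j$th lane is $u_j,u_{j+w},u_{j+2w},\dots$.

The parts of the lanes between $C_i$ and $C_{i+1}$ form a link $W_i'$. Consider only the indices $i$ for which neither $J_i$ nor $J_{i+1}$ is an end piece of $X$. We claim that $W_i'\ne W_i$ for fewer than $w$ of them.

Otherwise, by the pigeonhole principle for partial sums, some nonempty set of these exceptional indices satisfies

$$\sum_i(|W_i|-|W_i'|)\equiv0\pmod w.$$

Replace $W_i'$ by $W_i$ for those indices. We obtain $w$ paths of smaller total cost, which may intersect and may pair the ends differently. List their vertices with multiplicity as $v_1\le\dots\le v_s$. Then $s\equiv|U|\pmod w$, and the first $w$ and last $w$ entries are those of $U$.

The arcs match $v_1,\dots,v_{s-w}$ with $v_{w+1},\dots,v_s$, with all differences in $[T_{\min},T]$. The order-preserving matching then has the same property. So $v_j,v_{j+w},\dots$ is a path, and it has the same ends as the $j$th lane. These $w$ paths together cost less than the lanes, a contradiction.

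Finally, suppose $J_{i-2},\dots,J_{i+2}$ lie in one run and $W_j'=W_j$ for $i-2\le j\le i+1$. Then $U$ and $U^*$ agree on $J_{i-1}\cup J_i\cup J_{i+1}$, so $J_i$ is good. Each of the $O(T^4)$ runs therefore contains $O(T)$ pieces that are not good.

*Step 3: counting the systems $S(J)$.* The systems consist of at most $DT^2$ paths. By Lemma 1(a), up to a factor $T^{O(D)}$, it suffices to count the joint values of $D$ paths with given ends.

We encode them in $\lceil\log K\rceil$ rounds. In each round we hold at most $D$ subpaths with known ends, each spanning a range of pieces. Each range of more than one piece is halved, and we specify the arc between its halves in one of three ways.

- If all pieces of the left half are good, the arc is determined by $U^*$ and the left end.
- If all pieces of the right half are good, it is determined by $U^*$ and the right end.
- Otherwise we record the arc, as one of at most $T^2$ possibilities.

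Among the resulting subpaths, at most $2D$, we keep at most $D$ that determine the rest, by Lemma 1(a). After the last round the retained subpaths lie in single pieces, so they are known from their ends.

By Step 2, the third case occurs $O(T^5)$ times for each original path. The number of encodings is thus at most

$$(3^D4^D)^{\lceil\log K\rceil}\,T^{O(DT^5)}=K^{O(D)}.$$

This proves (3). ∎

## 4 Exact Algorithm

The algorithm is the dynamic program of [18], also used in [1], with minima replaced by convex hulls. Let $\bar q(A)=\sum_{n\in A}(y_n,\|y_n\|^2)\in\mathbb R^{d+1}$.

**Algorithm $\mathcal A$.**

*Input:* an instance of Problem 1 or Problem 2.

*Step 1.* For each $n$, let $\mathcal L_1(n)=\{\{n\}\}$.

*Step 2.* For $m=2,\dots,M$ and each $n$, form the sets $A\cup\{n\}$, where $A\in\mathcal L_{m-1}(j)$ and $(j,n)$ is an arc. Find the vertices of the convex hull of their images under $\bar q$, using one linear program for each image. Let $\mathcal L_m(n)$ contain one set for each vertex.

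*Step 3.* In $\bigcup_n\mathcal L_M(n)$, choose a set $\mathcal M_{\mathcal A}$ with the least value of (2). If the union is empty, report infeasibility.

*Output:* the set $\mathcal M_{\mathcal A}$.

**Theorem 1.** *Algorithm $\mathcal A$ solves Problems 1 and 2 exactly. Its running time is at most $\min\{N^{O(d\log2T)},(2^{T^7}N)^{O(d)}\}$ times a polynomial in the input length.*

*Proof.* Let $Q_m(n)$ be the convex hull of the points $\bar q(P)$ over all $m$-element paths $P$ ending at $n$. By induction, $\mathcal L_m(n)$ represents exactly its vertices. The objective (2) is a concave function of $\bar q(\mathcal M)$, so its minimum is attained at a vertex. This proves correctness.

It remains to bound the lists. Let $Q$ be the convex hull of the points $q(P)$ over all paths from $a$ to $b$. Each vertex of $Q$ is $q(P_{ab}(z))$ for some $z\in Z$. So Lemmas 2 and 3 bound the number $V$ of its vertices by the minimum in the theorem.

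We claim that the section of $Q$ in which the cardinality coordinate equals $m$ is the convex hull of the images of $m$-element paths. Describe a subset of $[a,b]$ by the number $\xi(n)$ of its elements not exceeding $n$, for $a-1\le n\le b$. The paths from $a$ to $b$ correspond exactly to the integer functions satisfying

$$\xi(a-1)=0,\qquad \xi(a)=1,\qquad \xi(b)-\xi(b-1)=1,$$
$$0\le\xi(n')-\xi(n)\le1\quad(0\le n'-n\le T_{\min}),\qquad \xi(n+T)-\xi(n)\ge1\quad(a\le n\le b-T).$$

Let $\xi$ be a convex combination of such functions with $\xi(b)=m$. For $\theta$ uniform in $[0,1)$, the function $\lfloor\xi(n)+\theta\rfloor$ satisfies the same constraints, equals $m$ at $b$, and has mean $\xi$. This standard rounding proves the claim.

A vertex of the section is a vertex of $Q$ or the point where an edge of $Q$ crosses the hyperplane. So the section has at most $V^2$ vertices. Projection does not increase this number, and there are at most $N$ choices of $a$. Hence $|\mathcal L_m(n)|\le NV^2$, and the running time is polynomial in $V$ and the input length. ∎

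## 5 Lower Bounds

We reduce from satisfiability with many-valued variables.

**Problem 4.** There are $dk$ variables $x_v\in\{0,\dots,p-1\}$, indexed by $v\in\{1,\dots,d\}\times\{0,\dots,k-1\}$. Given sets $X_{r,v}\subseteq\{0,\dots,p-1\}$ for $r=1,\dots,m$, decide whether there is an assignment in which every *clause* $r$ has some $v$ with $x_v\in X_{r,v}$.

Put $H=(k+1)p$. A *walk* is a sequence $h=(h_0,\dots,h_L)$ of integers in $[0,H]$, called *heights*. A function of the walk is *separable* if it is a sum of integer-valued functions of single heights. It is *admissible* if it is a separable function plus $\sum_tc_t(h_t-h_{t-1})^2$ with nonnegative integers $c_t$.

The central step is to bound the square of a linear form from above by an admissible function, so that equality forces $k$ numbers to be repeated along the walk. The arrangement of scales comes from the constructions in [9–11]. The exact identity with a square is what turns it into a hardness proof.

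Let $L=2^{k+1}-1$. For $0\le t\le L$, let $\ell(t)$ be the largest $i\le k$ such that $2^i$ divides $t$, and let $I_i=\{t:\ell(t)=i\}$. Thus $|I_i|=2^{k-i}$ for $i<k$, and $I_k=\{0,2^k\}$. Put

$$B=2^{3k+6}H,\qquad A_i=B^{k-1-i}\quad(i<k),\qquad A_k=0.$$

Given signs $\sigma_t=\pm1$ with $\sigma_0=1$, define

$$u_0=h_0,\qquad u_t=\sigma_t(h_t-h_{t-1}),\qquad a(h)=\sum_tA_{\ell(t)}u_t .$$

**Lemma 4.** *For any signs, one can construct an admissible function $b$ with $b(h)\ge a(h)^2$ for all walks. Equality holds exactly when $u_{2^k}=0$ and, for each $i<k$, all $u_t$ with $t\in I_i$ have a common value $x_i$. In that case $a(h)$ determines $x_0,\dots,x_{k-1}$, independently of the signs.*

*Proof.* We define integers $V_t$, starting with $V_0=V_{2^k}=0$. For $i=k-1,\dots,0$, put $G_i(2^{k+1})=0$ and

$$G_i(t)=\sigma_t|I_i|A_iA_{\ell(t)}-V_t\sum_{s\in I_i,\ s<t}\sigma_s\qquad(\ell(t)>i),$$
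$$V_s=\sigma_s\big(G_i(s-2^i)-G_i(s+2^i)\big)\qquad(s\in I_i).$$

Since $B\ge2^{k+2}$, downward induction gives $|G_i(t)|\le2^{k+1}A_iA_{i+1}$ and $|V_s|\le2^{k+2}A_iA_{i+1}$ for $s\in I_i$.

Let $E_{st}=\sigma_s\sigma_tV_{\max(s,t)}-A_{\ell(s)}A_{\ell(t)}$. As $h_t=\sum_{s\le t}\sigma_su_s$, we have

$$\sum_{t\ge1}V_t(h_t^2-h_{t-1}^2)-a(h)^2=\sum_{s,t}E_{st}u_su_t .$$

For $\ell(t)>i$, the sum $\sum_{s\in I_i,\,s>t}\sigma_sV_s$ telescopes to $G_i(t)$. Therefore

$$\sum_{s\in I_i}E_{st}=0\qquad(\ell(t)>i). \tag{4}$$

For $s\in I_i$ with $i<k$, the bounds on $V$ give

$$-E_{st}\ge A_i^2/2\quad(t\in I_i),\qquad |E_{st}|\le2^{k+3}A_i^2/B\quad(\ell(t)>i). \tag{5}$$

For such $s$ put $c_s=-\sum_{t\in I_i}E_{st}>0$, and put $c_{2^k}=1$. Define

$$b(h)=\sum_{t\ge1}\big(c_tu_t^2+V_t(h_t^2-h_{t-1}^2)\big).$$

This function is admissible, and

$$b-a^2=u_{2^k}^2+\sum_{i<k}\Big[\sum_{s,t\in I_i,\ s<t}(-E_{st})(u_s-u_t)^2+2\sum_{\ell(t)>i}u_t\sum_{s\in I_i}E_{st}u_s\Big].$$

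Let $\rho_i$ be the difference between the largest and the smallest $u_s$ with $s\in I_i$. By (5), the first sum in the $i$th bracket is at least $A_i^2\rho_i^2/2$. By (4), we may subtract a constant from all $u_s$ in the second sum. Its absolute value is therefore at most

$$2\cdot2^kH\cdot2^k\cdot2^{k+3}A_i^2\rho_i/B=A_i^2\rho_i/4 .$$

Since $\rho_i$ is an integer, the bracket vanishes if $\rho_i=0$ and is positive otherwise.

In the case of equality, $a(h)=2\sum_i(2B)^{k-1-i}x_i$ with $|x_i|\le H<B$. This determines the $x_i$. ∎

**Lemma 5.** *From an instance of Problem 4 one can construct an admissible function $b$ and a separable $\mathbb Z^d$-valued function $a$, on walks of length $O(mdk2^k)$, such that $b-\|a\|^2\ge0$. The value $0$ is attained if and only if the instance is satisfiable.*

*Proof.* In Lemma 4, let the signs on each $I_j$ with $j<k$ alternate as $+,-,\dots,+,-$. Changing the last sign on $I_i$ to $+$ gives a *reading gadget*. In the case of equality it increases the height by $2x_i$. Changing instead the first sign on $I_i$ to $-$ gives an *erasing gadget*, which decreases the height by $2x_i$.

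A *test* for a set $X$ is a single step from $h$ to $h'=h+u$, with the admissible penalty

$$u(u-1)+\Phi(h')-\Phi(h).$$

Here $\Phi(h)$ counts the integers in $[0,h)$ that are not of the form $2x$ with $x\in X$. The penalty is at least $u^2$ for $u<0$, and it is positive for $u\ge2$. So it is nonnegative, and it vanishes exactly when $u=0$, or when $u=1$ and $h/2\in X$.

The segment of the walk for clause $r$ begins with a height $h$ penalized by $h^2$. For each variable $v=(c,i)$ in turn, it contains a reading gadget for $i$, a test for $X_{r,v}$ and an erasing gadget for $i$. Both gadgets are assigned to coordinate $c$. The last height $h$ of the segment is penalized by $(h-1)^2$. The segments are joined by steps of zero cost.

Each coordinate receives $2km$ gadgets. Let $a_g,b_g$ be the functions of gadget $g$. Let the $c$th coordinate of $a$ be the sum of $a_g$ over the gadgets assigned to $c$, and let $b$ be $2km\sum_gb_g$ plus all penalties. Then

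$$b-\|a\|^2=2km\sum_g(b_g-a_g^2)+\sum_{\{g,g'\}}(a_g-a_{g'})^2+\text{penalties},$$

where the second sum runs over pairs of gadgets assigned to the same coordinate. Every term is nonnegative.

Suppose the total is zero. By Lemma 4, all gadgets of coordinate $c$ carry the same integers $x_{(c,i)}$. Each segment goes from height $0$ to height $1$, so exactly one of its tests has $u=1$. That test starts at height $2x_v$, and hence $x_v\in X_{r,v}$. Values outside $\{0,\dots,p-1\}$ satisfy no clause and can be replaced arbitrarily.

Conversely, given a satisfying assignment, use its values in all gadgets and take $u=1$ at one successful test for each clause. All heights lie between $0$ and $1+(k+1)(p-1)\le H$, and the total is zero. ∎

Next we replace the quadratic terms by one-sided constraints. A *staircase* is a sequence of integers $g_t\in[0,H_t]$ with $g_{t+1}\le g_t+s_t$, where the numbers $H_t\in\{H,2H\}$ and $s_t\in\{0,H\}$ are prescribed.

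**Lemma 6.** *From an instance of Problem 4 one can construct staircase constraints of length $O(mdk2^kH)$, integer-valued functions $\varphi_t$ and $\mathbb Z^d$-valued functions $\psi_t$ such that the minimum of*

$$\sum_t\varphi_t(g_t)-\Big\|\sum_t\psi_t(g_t)\Big\|^2 \tag{6}$$

*over all staircases is $0$ if the instance is satisfiable, and at least $1$ otherwise.*

*Proof.* Consider a step from $h$ to $h'$ in Lemma 5, with quadratic term $c(h'-h)^2$. Put $e_0=h+H$, $e_{H+1}=h'$ and $u=e_0-e_{H+1}\in[0,2H]$. The quadratic term differs from $cu^2$ by a separable function.

Insert heights $e_1,\dots,e_H\in[0,2H]$ subject to $e_0\ge e_1\ge\dots\ge e_{H+1}$. These are staircase constraints. In move $j$, from $e_j$ to $e_{j+1}$, charge each unit descent from $i$ to $i-1$ the price

$$c\,(2(H+j-i)+1)\quad\text{if } i\le H+j,\qquad 4cH^2\quad\text{otherwise}.$$

The charge for a move is a function of $e_j$ minus the same function of $e_{j+1}$, so it is separable.

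If the first descent occurs in a move $j<h$, it alone costs $4cH^2\ge cu^2$. Otherwise the descent from $i$ costs at least $c(2(e_0-i)+1)$, and these numbers sum to $cu^2$. Making the whole descent in move $h$ costs exactly $cu^2$. Minimizing over the inserted heights thus reproduces $b$, and $a$ is unchanged. ∎

**Theorem 2.** *There is an absolute constant $C\ge2$ with the following property. Given an instance of Problem 4 and an integer $N\ge(2^kpdm)^C$, one can construct in time $N^{O(1)}$ a threshold and an instance of Problem 1, or of Problem 2, whose optimum is below the threshold if and only if the given instance is satisfiable. It has $N$ points in $\mathbb Z^d$, with coordinates of $O(\log^2N)$ bits, and*

$$T_{\min}=1,\qquad T_{\max}=5(k+1)p,\qquad M\ge N-\sqrt N.$$

*Proof.* *Positions.* Take the staircase of Lemma 6. Replace each height by four copies, subject to $g^{(1)}\ge g^{(2)}\ge g^{(3)}\ge g^{(4)}$. Let $L$ now denote the length of this longer staircase, and let $H_t,s_t$ be its parameters.

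Put $T=5H$. *Layer* $t$ consists of the indices $o_t+g$ with $0\le g\le H_t$, where $o_{t+1}=o_t+T-s_t$. The *middle* is the interval $[o_1,o_L+2H]$. Let $n_0$ be its length. Its indices outside the layers are *blocked*.

For large $C$ we have $N\ge4n_0^2$. Divide the remaining $N-n_0$ indices as evenly as possible between the two sides of the middle, and put the point $0$ at all of them. Let $M=N-n_0+L$, so that $M\ge N-\sqrt N$. For either problem, the coefficient in (2) satisfies

$$\alpha\ge2M-N>n_0(L+1). \tag{7}$$

A feasible set omits fewer than $n_0$ indices, so it has elements on both sides of the middle. If it has no blocked index, it meets every layer, because skipping a layer requires a gap greater than $T$.

Call a feasible set *proper* if it has no blocked index and has exactly one index in each layer. A proper set contains all the indices outside the middle. The gap from $o_t+g_t$ to $o_{t+1}+g_{t+1}$ is at most $T$ exactly when $g_{t+1}\le g_t+s_t$. So proper sets correspond to staircases.

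*Points.* Let $\mathbf e$ be the first unit vector. Let $\kappa$ be one more than twice the largest absolute coordinate of any value of the functions $\psi_t$. Let $\Lambda$ be a large multiple of $2\alpha$, and put $Y=\Lambda^2/(2\alpha)$. Every blocked index receives the point $(L+1)Y\mathbf e$.

For an original height with functions $\varphi,\psi$, define

$$\eta_1(g)=\eta_4(g)=\kappa g\,\mathbf e,\qquad \eta_2(g)=\eta_3(g)=\psi(g)-\kappa g\,\mathbf e,$$
$$\theta(g)=4\varphi(g)-\alpha\sum_{j=1}^4\|\eta_j(g)\|^2 .$$

At height $g$, its four layers receive, in order, the points

$$(Y+\theta(g))\mathbf e+\Lambda\eta_1(g),\quad -Y\mathbf e+\Lambda\eta_2(g),\quad Y\mathbf e+\Lambda\eta_3(g),\quad -Y\mathbf e+\Lambda\eta_4(g).$$

*Values.* In the following estimates, the implied constants do not depend on $\Lambda$. They are bounded by a fixed polynomial in $N$, $\kappa$ and $\max|\varphi_t|$.

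A feasible set that is not proper has a blocked index or at least $L+1$ indices in the layers. In both cases $\sum\|y_j\|^2\ge(L+1)Y^2-O(\Lambda^3)$. At most $n_0$ of its points are nonzero. So the Cauchy–Schwarz inequality and (7) give

$$\Psi\ge(\alpha-n_0)\sum\|y_j\|^2\ge\alpha LY^2+Y^2-O(\Lambda^3).$$

For a proper set, the terms $\pm Y\mathbf e$ cancel in $\sum y_j$. Hence $\Psi=\alpha LY^2+\omega\Lambda^3+O(\Lambda^2)$, where each quadruple of layers contributes to $\omega$ the integer

$$\kappa(g^{(1)}-g^{(4)})+\kappa(g^{(2)}-g^{(3)})-\langle\mathbf e,\psi(g^{(2)})-\psi(g^{(3)})\rangle .$$

By the choice of $\kappa$, this is zero if the four heights are equal and positive otherwise.

If the heights are equal in every quadruple, then $\sum_j\eta_j=2\psi$, and the definition of $\theta$ gives

$$\Psi=\alpha LY^2+4\Lambda^2\Big(\sum_t\varphi_t(g_t)-\Big\|\sum_t\psi_t(g_t)\Big\|^2\Big)+O(\Lambda).$$

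Take $\Lambda$ to be $2\alpha$ times a sufficiently large fixed polynomial in $N$, $\kappa$ and $\max|\varphi_t|$. By Lemma 6, $\min\Psi<\alpha LY^2+2\Lambda^2$ if and only if the instance is satisfiable. All numbers have $O(k\log B+\log N)=O(\log^2N)$ bits, and every step of the construction takes time $N^{O(1)}$. ∎

Call an integer-valued function $\tau$ *regular* if it is computable in time $N^{O(1)}$, if $\tau(N)/\log N\to\infty$, and if $\tau(N)\le N$ and $\tau(2N)\le2\tau(N)$ for large $N$. Examples are $N$ and $\lceil(\log N)^{1+\delta}\rceil$.

**Theorem 3.** *The following statements hold for each of Problems 1 and 2, even on instances with $T_{\min}=1$, $M\ge N-\sqrt N$ and integer coordinates of $O(\log^2N)$ bits.*

*(a) Unless FPT = W[2], there is no polynomial algorithm for $d=1$.*

*(b) Under Almost-ETH, there is no algorithm for $d=1$ with running time $N^{O((\log N)^{1-\delta})}$, for any $\delta\in(0,1)$.*

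*(c) Under CNF-ETH, there is $c>0$ such that, for every fixed $d$ and every regular $\tau$, the instances with $T_{\max}\le\tau(N)$ cannot be solved in time $O(N^{cd\log(\tau(N)/\log N)})$.*

*(d) Under CNF-ETH, there is $c>0$ such that, for every fixed $d$, there is no exact algorithm with running time $N^{O(1)}\Delta^{cd}$ and no $(1+\varepsilon)$-approximation scheme with running time $N^{O(1)}\varepsilon^{-cd}$. Here the exponent of $N$ may depend on $d$.*

*Proof.* (a) Hitting Set with $m$ sets, a universe of size $p$ and solution size $k$ is W[2]-complete [14]. It is the case of Problem 4 with $d=1$ in which $X_{r,v}$ does not depend on $v$. By Theorem 2, a polynomial algorithm would solve it in time $(2^kpm)^{O(1)}$.

(c) For an integer $\lambda$, put $N=2^\lambda$, $k=\lfloor\lambda/(3C)\rfloor$ and $E(\lambda)=\lambda\log(\tau(N)/\lambda)$. Let $p$ be the largest power of two not exceeding $\min\{2^k,\tau(N)/\lambda\}$. There is an absolute constant $c_1>0$ such that, for large $\lambda$,

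$$5(k+1)p\le\tau(N),\qquad k\log p\ge c_1E(\lambda),\qquad E(\lambda)\le2E(\lambda-1).$$

Given a CNF formula with $n$ variables and $m\le n^{e_0}$ clauses, take the least $\lambda$ with $c_1dE(\lambda)\ge n$. Then $dE(\lambda)\le2n/c_1$. Since $E(\lambda)\le\lambda^2$, we also have $dm\le2^k$ for large $n$. Thus $N\ge(2^kpdm)^C$.

Divide the Boolean variables into $dk$ groups of size at most $\log p$. Let $X_{r,v}$ consist of the assignments to group $v$ that satisfy clause $r$, and apply Theorem 2. The reduction takes time $2^{O(\lambda)}=2^{o(n)}$. The assumed algorithm takes time $O(2^{cdE(\lambda)})=O(2^{2cn/c_1})$. For $c=c_0c_1/2$ this contradicts CNF-ETH.

(b) Apply the same construction to 3-SAT, with $d=1$ and $\tau(N)=N$. Then $\lambda=O(\sqrt n)$, and the total time is $2^{O(n^{1-\delta/2})}$.

(d) Take $\tau(N)=N$ in the construction for (c). Then $N=2^{O(\sqrt n)}$ and $\Delta=2^{O(\lambda^2)}=2^{O(n/d)}$. For small $c$, the exact algorithm would therefore contradict CNF-ETH. The values $MF_1$ and $F_2$ are integers not exceeding $dN^2\Delta^2$. So the approximation scheme becomes exact at $\varepsilon=1/(2dN^2\Delta^2)$, and the same contradiction follows. ∎

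**Remark 1.** The reduction is deterministic. Theorem 3 therefore also applies to bounded-error randomized algorithms, under the randomized forms of the hypotheses.

## 6 Conclusion

In fixed dimension, both sequence clustering problems can be solved exactly in quasi-polynomial time, and in polynomial time when $T_{\max}\le(\log N)^{1/7}$. Unless FPT = W[2], they are not polynomial in general, even on the line. Under CNF-ETH, polynomial solvability fails for every regular gap bound of order $\omega(\log N)$, and the running time $N^{O(d\log T_{\max})}$ is optimal up to a constant in the exponent for regular bounds $T_{\max}\ge(\log N)^{1+\delta}$.

We have not located the polynomial threshold between $(\log N)^{1/7}$ and $\log N$. We expect that $T_{\max}=O(\log N)$ suffices for polynomial time.

## References

1. Khamidullin, S., Khandeev, V., Panasenko, A.: Randomized algorithms for some sequence clustering problems. In: Learning and Intelligent Optimization (LION 14). LNCS. Springer (2020)
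2. Aggarwal, A., Imai, H., Katoh, N., Suri, S.: Finding $k$ points with minimum diameter and related problems. J. Algorithms **12**(1), 38–56 (1991)
3. Shenmaier, V.V.: Solving some vector subset problems by Voronoi diagrams. J. Appl. Ind. Math. **10**(4), 560–566 (2016)
4. Kel'manov, A.V., Pyatkin, A.V.: On the complexity of some problems of choosing a subsequence of vectors. Zh. Vychisl. Mat. Mat. Fiz. **52**(12), 2284–2291 (2012)
5. Kel'manov, A., Khamidullin, S., Panasenko, A.: Exact algorithm for one cardinality-weighted 2-partitioning problem of a sequence. In: LION 2019. LNCS, vol. 11968, pp. 135–145. Springer (2020)
6. Kel'manov, A.V., Romanchenko, S.M., Khamidullin, S.A.: Exact pseudopolynomial-time algorithms for some intractable problems of finding a subsequence of vectors. Zh. Vychisl. Mat. Mat. Fiz. **53**(1), 143–153 (2013)
7. Kel'manov, A.V., Romanchenko, S.M., Khamidullin, S.A.: An approximation scheme for the problem of finding a subsequence. Numer. Anal. Appl. **10**(4), 313–323 (2017)
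8. Gusfield, D.: Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley (1980)
9. Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan (1983)
10. Mulmuley, K., Shah, P.: A lower bound for the shortest path problem. J. Comput. Syst. Sci. **63**(2), 253–267 (2001)
11. Gajjar, K., Radhakrishnan, J.: Parametric shortest paths in planar graphs. In: FOCS 2019. arXiv:1811.05115
12. Barth, F., Funke, S., Proissl, C.: An upper bound on the number of extreme shortest paths in arbitrary dimensions. In: ESA 2022
13. Nikolova, E., Kelner, J.A., Brand, M., Mitzenmacher, M.: Stochastic shortest paths via quasi-convex maximization. In: ESA 2006
14. Downey, R.G., Fellows, M.R.: Fundamentals of Parameterized Complexity. Springer (2013)
15. Karthik C. S., Minzer, D.: Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892 (2026)
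16. MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
17. Simon, I.: Factorization forests of finite height. Theor. Comput. Sci. **72**(1), 65–94 (1990)
18. Kel'manov, A.V., Khamidullin, S.A.: Posterior detection of a given number of identical subsequences in a quasi-periodic sequence. Comput. Math. Math. Phys. **41**(5), 762–774 (2001)
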